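\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\mumin}{\underline{\mu}}
\newcommand{\view}{\mathsf{View}_{\Cor}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Proof of Affine Privacy in Peer-to-Peer
Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the privacy theorem of Gupta and
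Chopra for distributed optimization with zero-sum Gaussian masks. The theorem
bounds the KL-divergence between a passive adversary's views of two executions
in terms of the algebraic connectivity of the honest agents' graph. Earlier
proofs compute the singular Gaussian distribution of the masks and then factor
the distribution of the view. We need neither step. A sum-preserving change in
the honest agents' affine coefficients is cancelled exactly by translating the
random vectors that those agents exchange, and the theorem follows from the
length of the translation. The constant is the original one, and it cannot be
improved.
\end{abstract}

\begin{IEEEkeywords}
privacy; distributed optimization; graph Laplacian
\end{IEEEkeywords}

\section{Introduction}

In peer-to-peer distributed optimization, agents minimize the sum of their
costs by exchanging messages with their neighbors. These messages can expose
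the costs to a coalition that follows the protocol but pools what it sees.
Gupta and Chopra~\cite{gc} analyzed a remedy in which neighbors first exchange
Gaussian vectors and use them to add linear masks, summing to zero, to their
costs. Their main theorem~\cite[Theorem~2]{gc} states that the affine parts of
the honest agents' costs are then statistically private, up to their sum,
whenever the coalition is not a vertex cut.

In this paper, we prove that theorem by one change of variables. The protocol,
the hypothesis and the constant are those of~\cite{gc}.

We know of two earlier proofs: the original one, and a more detailed version by
Gupta, Gade, Chopra and Vaidya~\cite{ggcv}. They follow the same route. First,
each coordinate of the masks is shown to be a singular Gaussian vector, whose
density on a hyperplane is written with the pseudo-determinant and the
generalized inverse of the Laplacian. Second, the log-likelihood ratio is
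integrated and the coordinates are recombined, which settles the case of no
corrupted agents. Third, the general case is reduced to that one by removing
the noise known to the adversary and splitting the view into independent parts.

Allouah et al.~\cite{decor} bound the R\'enyi divergence of a related
mechanism, which also adds independent noise at each agent, in terms of
algebraic connectivity. They too work with the distribution of the masked
values, through the inverse of its covariance matrix. In this paper, we use
only the distribution of the exchanged vectors, whose entries are independent.

The idea of trading a change in the inputs for a change in the noise comes from
earlier work. Gade and Vaidya~\cite{gv1,gv2} used it qualitatively, to show
that alternative costs are compatible with the adversary's observations. The
closest precedent is the differential privacy analysis of distributed averaging
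by Sabater, Bellet and Ramon~\cite{gopa}, again for a mechanism with additional
independent noise. They spread a change in one input over the honest graph,
which amounts to translating the noise, and they do so along spanning trees.
Trees do not in general give the constant of~\cite{gc} (see
Section~\ref{sec:illus}). We translate along the electrical flow, the classical
flow of least energy~\cite{ds}, which does.

\subsection{Summary of Contribution}

The contribution is the proof of Theorem~\ref{thm:main}, which has two steps:
\begin{enumerate}
\item We write down a fixed vector $s$ such that coefficients $\alpha$ with
noise $r$, and coefficients $\alpha'$ with noise $r+s$, produce the same view.
\item We bound the divergence between the views by that between $r+s$ and $r$,
which is $\norm{s}^2/(2\sigma^2)$.
\end{enumerate}
Because $s$ vanishes on every link that the adversary sees, the corrupted
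agents require no separate argument. No singular density, covariance matrix or
factorization of the view appears. The only tools are two textbook facts,
Lemmas~\ref{lem:pot} and~\ref{lem:shift}, and we prove both.

\section{Notation and Preliminaries}

For families $y=(y_i)$ and $z=(z_i)$ of vectors in $\R^m$ with a common finite
index set, we write $\ip{y}{z}=\sum_i y_i^Tz_i$ and $\norm{y}^2=\ip{y}{y}$.

Let $\G=\{\V,\Ed\}$ be a simple undirected graph, and let $\Nb_i$ be the set of
neighbors of node $i$. A set of nodes is a \emph{vertex cut} if deleting it
leaves a disconnected graph. The Laplacian $\Lap$ of $\G$ acts on families
$y=(y_i)_{i\in\V}$ by
\[
(\Lap y)_i=\sum_{j\in\Nb_i}(y_i-y_j).
\]
This is the usual Laplacian matrix applied to each coordinate, so it is
symmetric and has the usual eigenvalues. We write $\mumin(\Lap)$ for the least
non-zero one. Grouping terms by edges gives
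\begin{equation}
\ip{y}{\Lap y}=\sum_{\{i,j\}\in\Ed}\norm{y_i-y_j}^2. \label{eqn:energy}
\end{equation}

\begin{lemma}\label{lem:pot}
Let $\G$ be connected with at least two nodes, and let $\sum_{i}\delta_i=0$.
Then there is a family $y$ with $\Lap y=\delta$ and
$\ip{y}{\Lap y}\le\norm{\delta}^2/\mumin(\Lap)$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eqn:energy} and connectivity, $\Lap$ is positive semidefinite and its
kernel consists of the constant families. As $\delta$ is orthogonal to these,
it is an orthogonal sum $\sum_{\lambda>0}\delta^{(\lambda)}$ with
$\Lap\delta^{(\lambda)}=\lambda\delta^{(\lambda)}$. Take
$y=\sum_{\lambda>0}\delta^{(\lambda)}/\lambda$. Then $\Lap y=\delta$ and
$\ip{y}{\Lap y}=\sum_{\lambda>0}\norm{\delta^{(\lambda)}}^2/\lambda
\le\norm{\delta}^2/\mumin(\Lap)$.
\end{IEEEproof}

If the distribution of a random vector $X$ has density $\rho$ with respect to
that of $Y$, their KL-divergence is
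\[
D_{KL}(X\,\|\,Y)=\EE[\rho(Y)\log\rho(Y)],
\]
with the natural logarithm. If there is no such density, it is infinite.

\subsection{Problem Formulation}

The agents are the nodes of a connected graph $\G$, whose edges are secure
links. Agent $i$ holds a cost
\[
h_i(x)=g_i(x)+\alpha_i^Tx,\qquad x\in\R^m,
\]
and the common goal is to minimize $\sum_i h_i$. The information to be
protected is the family $\alpha=(\alpha_i)_{i\in\V}$ of \emph{affine
coefficients}. The functions $g_i$ are fixed throughout, and the adversary may
know them.

A passive adversary corrupts a set $\Cor\subset\V$, and $\Hon=\V\setminus\Cor$
is the set of honest agents. We write $\G_\Hon=\{\Hon,\Ed_\Hon\}$ for the
subgraph induced by $\Hon$ and $\Lap_\Hon$ for its Laplacian. A subscript
$\Cor$ or $\Hon$ on a family indexed by $\V$ denotes restriction to that set.
The random variable $\view(\alpha)$ records everything that the corrupted
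agents hold or receive in an execution with coefficients $\alpha$.

\begin{definition}[\cite{gc}]\label{def:priv}
Call $\alpha$ and $\alpha'$ an \emph{admissible pair} if
$\alpha_\Cor=\alpha'_\Cor$ and
$\sum_{i\in\Hon}\alpha_i=\sum_{i\in\Hon}\alpha'_i$. A protocol is
\emph{$(\Cor,\epsilon)$-affine private} if every admissible pair satisfies
\[
D_{KL}\big(\view(\alpha)\,\|\,\view(\alpha')\big)
\le\epsilon\,\norm{\alpha-\alpha'}^2.
\]
\end{definition}

The definition in~\cite{ggcv} also asks that the two views have the same
support, and we prove this as well. If $|\Hon|\le1$, admissibility forces
$\alpha=\alpha'$ and there is nothing to prove, so we assume $|\Hon|\ge2$.

\section{Private Distributed Optimization}

We recall the protocol of~\cite{gc}, which has a parameter $\sigma>0$. Its
first phase has three steps.
\begin{enumerate}
\item For each $j\in\Nb_i$, agent $i$ sends $j$ a vector
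$r_{ij}\sim N(0,\sigma^2I_m)$. All these vectors are independent, and we
collect them in $r=(r_{ij})$.
\item Agent $i$ forms the mask
\[
a_i(r)=\sum_{j\in\Nb_i}(r_{ji}-r_{ij}).
\]
\item Agent $i$ replaces its cost by the \emph{effective cost}
$\widetilde h_i(x)=h_i(x)+a_i(r)^Tx$.
\end{enumerate}
In the second phase, the agents run any distributed optimization algorithm on
the effective costs. Each $r_{ij}$ enters one mask with a plus sign and another
with a minus sign, so $\sum_i\widetilde h_i=\sum_i h_i$ and the minimizers are
unchanged.

As in~\cite{gc}, the adversary is granted all the effective costs, from which
it can simulate the second phase. Let $r_\Cor$ collect the $r_{ij}$ with
$i\in\Cor$ or $j\in\Cor$, and let $a(r)=(a_i(r))_{i\in\V}$. Since the $g_i$ are
fixed, the view is $\view(\alpha)=F_\alpha(r)$, where
\begin{equation}
F_\alpha(r)=\big(\alpha_\Cor,\ r_\Cor,\ \alpha+a(r)\big). \label{eqn:view}
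\end{equation}

\subsection{Privacy Analysis}

The following lemma is the data-processing inequality~\cite{kl} for a Gaussian
vector and its translate.

\begin{lemma}\label{lem:shift}
Let $r\sim N(0,\sigma^2I_d)$, let $s\in\R^d$, and let $F$ be a measurable map
from $\R^d$ to a Euclidean space. Then the distributions of $F(r+s)$ and $F(r)$
have the same null sets, and
\[
D_{KL}\big(F(r+s)\,\|\,F(r)\big)\le\frac{\norm{s}^2}{2\sigma^2}.
\]
Equality holds if $\ip{s}{r}$ is a measurable function of $F(r)$.
\end{lemma}
\begin{IEEEproof}
The density of $r+s$ divided by that of $r$ is
$w(z)=\exp\big((2\ip{s}{z}-\norm{s}^2)/(2\sigma^2)\big)$. Hence $F(r+s)$ has
the positive density $\rho$ with respect to $F(r)$ given by
$\rho(F(r))=\EE[w(r)\mid F(r)]$. By Jensen's inequality for $t\log t$, the
divergence is at most
\[
\EE[w(r)\log w(r)]=\EE[\log w(r+s)]=\frac{\norm{s}^2}{2\sigma^2}.
\]
If $\ip{s}{r}$ is a function of $F(r)$, then $\rho(F(r))=w(r)$, which gives
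equality.
\end{IEEEproof}

We can now prove the theorem of Gupta and Chopra.

\begin{theorem}\label{thm:main}
Suppose that $\Cor$ is not a vertex cut of $\G$. Then the protocol is
$(\Cor,\epsilon)$-affine private for
\[
\epsilon=\frac{1}{4\sigma^2\mumin(\Lap_\Hon)},
\]
and the two views of any admissible pair have the same support.
\end{theorem}
\begin{IEEEproof}
Take an admissible pair and put $\delta=\alpha-\alpha'$. Since $\G_\Hon$ is
connected and $\delta_\Hon$ sums to zero, Lemma~\ref{lem:pot} provides $y$ with
$\Lap_\Hon y=\delta_\Hon$. Define
\begin{equation}
s_{ij}=\begin{cases}(y_j-y_i)/2 & \text{if } \{i,j\}\in\Ed_\Hon,\\
0 & \text{otherwise.}\end{cases} \label{eqn:s}
\end{equation}
Then $a_i(s)=(\Lap_\Hon y)_i=\delta_i$ for $i\in\Hon$, and $a_i(s)=0=\delta_i$
for $i\in\Cor$. So $\alpha'+a(r+s)=\alpha+a(r)$. Also $s_\Cor=0$ and
$\alpha_\Cor=\alpha'_\Cor$, and therefore~\eqref{eqn:view} gives
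\[
F_\alpha(r)=F_{\alpha'}(r+s)\quad\text{for every } r.
\]
Each honest edge carries two entries of $s$, so
$\norm{s}^2=\frac12\ip{y}{\Lap_\Hon y}$ by~\eqref{eqn:energy}. Now
Lemma~\ref{lem:shift} with $F=F_{\alpha'}$ shows that the supports agree and,
together with the bound in Lemma~\ref{lem:pot}, that
\[
D_{KL}\big(\view(\alpha)\,\|\,\view(\alpha')\big)
\le\frac{\ip{y}{\Lap_\Hon y}}{4\sigma^2}
\le\epsilon\,\norm{\delta}^2.
\]
\end{IEEEproof}

The case $\Cor=\emptyset$ is~\cite[Theorem~1]{gc}. A $(t+1)$-connected graph
has no vertex cut with at most $t$ nodes, so we also
recover~\cite[Corollary~1]{gc}.

\begin{corollary}
On a $(t+1)$-connected graph, the conclusion of Theorem~\ref{thm:main} holds
for every $\Cor$ with $|\Cor|\le t$.
\end{corollary}

Passing from the view to the whole noise vector loses nothing. The next
statement is not needed for Theorem~\ref{thm:main}. It recovers the exact
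divergence, which the earlier computation expresses through the generalized
inverse~\cite[Eqs.~(19) and~(28)]{ggcv}.

\begin{corollary}\label{cor:exact}
With $\delta$ and $y$ as in the proof of Theorem~\ref{thm:main},
\[
D_{KL}\big(\view(\alpha)\,\|\,\view(\alpha')\big)
=\frac{\ip{y}{\delta_\Hon}}{4\sigma^2}.
\]
Consequently, the theorem fails for every smaller value of $\epsilon$.
\end{corollary}
\begin{IEEEproof}
Collecting the coefficient of each $y_i$ in $\ip{s}{r}$ gives
\[
2\ip{s}{r}=\sum_{i\in\Hon}y_i^T\sum_{j\in\Nb_i\cap\Hon}(r_{ji}-r_{ij}).
\]
The inner sum is $a_i(r)$ minus terms from $r_\Cor$. As $\alpha'$ is fixed, it
is a function of $F_{\alpha'}(r)$, so Lemma~\ref{lem:shift} holds with
equality. This proves the formula. If $\delta_\Hon$ is an eigenvector for
$\mumin(\Lap_\Hon)$, then it sums to zero and $y=\delta_\Hon/\mumin(\Lap_\Hon)$,
so the divergence equals $\epsilon\norm{\delta}^2$.
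\end{IEEEproof}

\section{Illustration}
\label{sec:illus}

Let $\G$ be the complete graph on four agents, with $m=1$, $\sigma=1$ and
$\Cor=\{4\}$. The honest graph is a triangle, so $\mumin(\Lap_\Hon)=3$ and
$\epsilon=1/12$. Let $h_i(x)=x^2+\alpha_ix$, and consider the admissible pair
\[
\alpha=(6,0,3,1),\qquad \alpha'=(0,6,3,1).
\]
The proof runs as follows.
\begin{enumerate}
\item Here $\delta_\Hon=(6,-6,0)$, and $y=(2,-2,0)$ solves
$\Lap_\Hon y=\delta_\Hon$.
\item By~\eqref{eqn:s}, the non-zero entries of $s$ are
\[
s_{21}=2,\quad s_{31}=1,\quad s_{23}=1
\]
and their reverses $s_{ij}=-s_{ji}$.
\item Adding $s$ to the noise changes the masks by $(6,-6,0,0)$, which makes up
the difference between $\alpha'$ and $\alpha$. The vectors sent and received by
agent $4$ do not change.
\end{enumerate}
Since $\norm{s}^2=12$, the divergence is $6$. This equals
$\epsilon\norm{\delta}^2=72/12$, so the bound is attained.

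In contrast, a translation confined to a spanning tree of the triangle must
carry all six units between agents $1$ and $2$ along one path. The shortest
such translation is $s_{21}=-s_{12}=3$, and it gives only the bound $9$.

\section{Concluding Remarks}

In this paper, we have reproved the privacy theorem of~\cite{gc}, with its
optimal constant, by translating the noise on the links between honest agents.
The hypothesis that the corrupted agents do not form a vertex cut makes such a
translation possible, and the algebraic connectivity of the honest graph bounds
its length.

\end{document}
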